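\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Rem}{Remark}[section]
\newcommand{\U}{\mathcal U}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\M}{\mathcal M}
\newcommand{\J}{\mathcal J}
\newcommand{\D}{\mathcal D}
\newcommand{\Q}{\mathcal Q}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\tu}{\widetilde u}
\newcommand{\tm}{\widetilde m}
\newcommand{\tT}{\widetilde T}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}
\title[Growth conditions for time optimal control of the LLB equation]
{Transversality and Growth Conditions in the Time Optimal Control of the Landau-Lifshitz-Bloch equation}
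\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider steering the Landau-Lifshitz-Bloch (LLB) equation, on a bounded domain of dimension at most three, into an $L^2$-ball, at a cost combining the entrance time and a norm of the applied field. Patnaik and Sakthivel proved quadratic growth of this cost at a stationary control under four assumptions: the ball is reached before the final time, it is entered transversally, the state is twice differentiable at the entrance time, and a second-order condition holds. We keep the first assumption and remove the other three when the controls are unconstrained or lie in a ball of $L^2(0,T;H^1(\Omega))$ about the origin. Transversality and differentiability then hold at every local minimizer, and the cost grows at least like a power of the distance to the set of local minimizers of equal cost. For an arbitrary closed convex control set, we prove transversality at all local minimizers for almost every target radius. We also characterize quadratic growth at transversal stationary controls, with a one-sided bound in place of the differentiability assumption. Examples show that local minimizers need not be isolated, that the power can exceed two, and that growth of finite order can fail on a general convex set.
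\end{abstract}
\subjclass[2020]{35Q60, 49K20, 49K40, 26E05}
\keywords{Landau-Lifshitz-Bloch equation, Time optimal control, Transversality, Second-order optimality condition, \L ojasiewicz inequality}
\maketitle

\section{Introduction}

Close to the Curie temperature, the length of the magnetization of a ferromagnet is no longer constant. The Landau-Lifshitz-Bloch equation allows this length to relax, and it is therefore used to model thermally assisted switching. In this setting one wants an applied field which switches the magnet quickly and cheaply. One also wants to know how much that field changes when the target is perturbed. The answer depends on how fast the cost grows away from its minimizers, which is the subject of this paper.

Above the Curie temperature, and with the physical constants set to one, the magnetization $m$ obeys $m_t=H_{\rm eff}+m\times H_{\rm eff}$. Here $H_{\rm eff}=\Delta m-(1+|m|^2)m+u$, and $u$ is the applied field. On a smooth bounded domain $\Omega\subset\R^n$, $n=1,2,3$, this gives
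\begin{equation}\label{NLP}
\begin{cases}
m_t=F(m,u):=\Delta m+m\times\Delta m+m\times u-(1+|m|^2)m+u&\text{in }\Omega\times(0,T),\\
\partial m/\partial\mathbf n=0&\text{on }\partial\Omega\times(0,T),\\
m(0)=m_0&\text{in }\Omega.
\end{cases}
\end{equation}
We always assume that $m_0\in H^2(\Omega;\R^3)$ and $\partial m_0/\partial\mathbf n=0$.

\medskip
\noindent\textbf{Time Optimal Control Problem.}
Fix $m_\Omega\in L^2(\Omega;\R^3)$ and $0<\delta<\delta_0:=\|m_0-m_\Omega\|_{L^2(\Omega)}$. Following Patnaik and Sakthivel \cite{PS}, we minimize
\begin{equation}\label{CF}
\J(u)=\frac12T^*(u)^2+\frac12\|u\|_\U^2,\qquad
T^*(u)=\inf\big\{t\in[0,T]:\|m(t)-m_\Omega\|_{L^2(\Omega)}\le\delta\big\},
\end{equation}
over a closed convex subset $\Uad$ of $\U=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)$.

Weak solutions of the LLB equation were constructed in \cite{Le}, and strong solutions were studied in \cite{LST}. Control problems on a fixed time interval were treated in \cite{GM} for the stochastic equation and in \cite{PS0} for \eqref{NLP}. The closest work to ours is \cite{PS}. It proves the existence of a minimizer of \eqref{CF}, a first-order necessary condition and a second-order sufficient condition, with small data if $n=3$. The last result, \cite[Theorem 2.5]{PS}, concerns a stationary control $\tu$ with state $\tm$ and entrance time $\tT$. It gives quadratic growth of $\J$ at $\tu$ under the following hypotheses:
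\begin{enumerate}[(H1)]
\item $\tT<T$;
\item $\big(\tm(\tT)-m_\Omega,\tm_t(\tT)\big)_{L^2(\Omega)}<0$;
\item $t\mapsto\tm(t)$ is twice differentiable at $\tT$;
\item the form $\Q$ in \eqref{Q} below is positive on the nonzero critical directions.
\end{enumerate}
Hypotheses (H1) and (H2) are also assumed in the first-order condition. Hypothesis (H3) is obtained in \cite[Lemma 2.1]{PS} for $m_0\in H^4(\Omega)$ and for controls assumed to be smoother than general elements of $\U$.

Costs involving an entrance time were studied earlier for fluid equations in \cite{FC,AN}. For the heat equation with box constraints, Bonifacius, Pieper and Vexler \cite{BPV} gave second-order conditions with minimal gap. They showed that the analogue of (H2) is equivalent to qualified first-order conditions, and they verified it under a quantitative assumption on the target. Second-order conditions for semilinear equations with free final time are due to Khanh, Kien and R\"osch \cite{KKR}. In \cite{BPV,KKR}, growth is deduced from a second-order condition and is measured after a rescaling of time.

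\medskip
\noindent\textbf{Main Contributions of the Paper.}
Our main result concerns the case in which $\Uad$ is all of $\U$, or is given by an energy bound $\|u\|_{L^2(0,T;H^1(\Omega))}\le R$. At every local minimizer satisfying (H1), we prove (H2) and (H3). Without (H4), we then prove that
\[
\J(u)\ge\J(\tu)+\epsilon\,\dist\big(u,\mathcal S(\tu)\big)^q\qquad\text{for }u\in\Uad\text{ near }\tu,
\]
with some finite $q\ge 2$. Here $\mathcal S(\tu)$ is the set of local minimizers with cost $\J(\tu)$ (Theorems \ref{T-TR} and \ref{T-FG}). For almost every $\delta$, the same is true when the field is confined to a closed subspace of $H^1(\Omega)$, for example the span of finitely many coils. If $\inf\J<T^2/2$, and the data are small when $n=3$, we deduce H\"older stability of the optimal controls and times (Theorem \ref{T-ST}).

For an arbitrary closed convex set $\Uad$, we prove (H2) at all local minimizers for almost every $\delta$. Under (H1), (H2) and a one-sided bound implied by (H3), we give a necessary and sufficient condition for quadratic growth. This result contains \cite[Theorem 2.5]{PS} (Theorem \ref{T-SO}). The local results need no smallness assumption: it is enough that the control in question has a regular solution on $[0,T]$. Finally, we show that (H4) does fail at local minimizers of a magnetization reversal problem (Proposition \ref{P-EX}).

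Several ideas come from earlier work. Obtaining a constraint qualification almost everywhere from a monotone value function goes back to Clarke \cite{Cl}. The curvature term in Theorem \ref{T-SO} is modelled on that of Christof and Wachsmuth \cite{CW}. The finite-dimensional reduction to \L ojasiewicz's inequality is due to L.~Simon \cite{LS}, and analyticity was used in related ways for ordinary differential control systems in \cite{Ag,Sc}. That method does not apply directly to $\J$, because the state is in general only $C^1$ in time and the implicit function theorem gives only $T^*\in C^1$. A change of time, similar to the one in \cite{BPV,KKR}, makes the problem analytic, but it does not act on $\U$ in a Lipschitz way. We overcome this by showing that stationary controls have one more time derivative, so that the change of time is Lipschitz at those controls.

Section \ref{S-MR} states the results and collects some inequalities. Section \ref{S-FO} treats the linearized system, transversality and the first-order condition. Section \ref{S-SO} proves the second-order conditions, and Section \ref{S-FG} proves growth of finite order and stability. The examples are constructed in Section \ref{S-EX}.

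\section{Main Results and Inequalities}\label{S-MR}

\subsection{Main Results}
Let $H=L^2(\Omega;\R^3)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $V=H^1(\Omega;\R^3)$, $Y=L^2(0,T;V)$ and $H^2_N=\{m\in H^2(\Omega;\R^3):\partial m/\partial\mathbf n=0\}$. The control and state spaces are
\[
\U=\{u\in Y:u_t\in L^2(0,T;V^*)\},\qquad
\M=\{m\in L^2(0,T;H^3\cap H^2_N):m_t\in Y\}.
\]
As in the optimality conditions of \cite{PS}, the norm of $\U$ is the one induced by
\[
((u,h))=(u,h)_Y+(u_t,h_t)_{L^2(0,T;V^*)}.
\]
Distances between controls refer to this norm. A solution $m\in\M$ of \eqref{NLP} is called \emph{regular}. We use the following known result.

\begin{Thm}[{\cite[Theorem 2.2]{PS0}, \cite[Theorem 2.1]{PS}}]\label{T-RS}
Regular solutions are unique. If $n\le2$, there is one for every $u\in Y$, and bounded sets of $Y$ give bounded sets of $\M$. If $n=3$, the same holds for data with $\|m_0\|_{H^2}+\|u\|_Y\le c_0$, where $c_0=c_0(\Omega,T)>0$.
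\end{Thm}

Let $\mathcal O$ be the set of all $u\in\U$ which have a regular solution $m_u$. We put $\J(u)=+\infty$ if $u\notin\mathcal O$ or if $m_u$ does not reach the target ball. For a nonempty closed convex set $\Uad\subset\U$, the problem is
\[
\text{(TOCP)}\qquad\text{minimize }\J(u)\ \text{ subject to }u\in\Uad .
\]
A \emph{local minimizer} is a control of finite cost which minimizes $\J$ on a neighbourhood of itself in $\Uad$. An \emph{optimal control} is a global minimizer of finite cost. For a closed subspace $E\subset V$ and $0<R\le\infty$, set
\[
\U_E=\{u\in\U:u(t)\in E\text{ for a.e. }t\},\qquad
\U_{E,R}=\{u\in\U_E:\|u\|_Y\le R\}.
\]
In particular, $\U_{V,\infty}=\U$.

Let $u\in\mathcal O$ and $m=m_u$. The linearized operator $\mathcal L_uz=z_t-F_m(m,u)z$ has the weak form $\langle z_t,\varphi\rangle+\mathfrak a(t;z,\varphi)$, where
\begin{align*}
\mathfrak a(t;z,\varphi)&=(\nabla z+m\times\nabla z+z\times\nabla m,\nabla\varphi)\\
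&\quad+\big(u\times z+2(m\cdot z)m+(1+|m|^2)z,\varphi\big),\qquad z,\varphi\in V.
\end{align*}
Given $h\in\U$ and $\tau\in(0,T]$, define the linearized state $z=z_h$ and the adjoint state $p$ by
\begin{gather}
\mathcal L_uz=h+m\times h,\qquad z(0)=0,\label{LS}\\
-\langle p_t,\varphi\rangle+\mathfrak a(t;\varphi,p)=0\quad(\varphi\in V,\ 0<t<\tau),\qquad p(\tau)=m(\tau)-m_\Omega.\label{AS}
\end{gather}
Put $g(t,u)=\frac12\|m_u(t)-m_\Omega\|^2-\frac12\delta^2$. Lemma \ref{L-G} shows that its derivatives at $(\tau,u)$ are
\begin{align}
g_uh&=(m(\tau)-m_\Omega,z(\tau))=\int_0^\tau(p+p\times m,h)\,dt,\label{G1}\\
g_{tu}h&=(m_t(\tau),z(\tau))+(m(\tau)-m_\Omega,z_t(\tau)),\label{G2}\\
g_{uu}[h,h]&=\|z(\tau)\|^2+2\int_0^\tau\big(z\times\Delta z+z\times h-2(m\cdot z)z-|z|^2m,\,p\big)\,dt.\label{G3}
\end{align}

For a control $\tu$ of finite cost we write $\tm=m_{\tu}$ and $\tT=T^*(\tu)$. Then $\tT>0$ and $g(\tT,\tu)=0$. Derivatives of $g$ written without an argument are taken at $(\tT,\tu)$, so (H2) reads $g_t<0$. Under (H2), define
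\[
\lambda=-\frac{\tT}{g_t}>0,\qquad \D h=-\frac{g_uh}{g_t},\qquad
\mathcal Y(h)=\lambda\,g_uh+((\tu,h)).
\]
The first-order condition of \cite{PS}, whose adjoint state is $\lambda p$, is
\begin{equation}\label{FO}
\mathcal Y(u-\tu)\ge0\qquad\text{for all }u\in\Uad.
\end{equation}

\begin{Thm}[Transversality and First-Order Condition]\label{T-TR}
Fix $\Omega,T,m_0,m_\Omega$ and $\Uad$.
\begin{enumerate}[(i)]
\item There is a Lebesgue null set $N\subset(0,\delta_0)$ such that, for $\delta\notin N$, every local minimizer satisfies {\rm(H2)}.
\item Let $\Uad=\U_{V,R}$. For every $\delta\in(0,\delta_0)$, every local minimizer with $\tT<T$ or $\|\tu\|_Y<R$ satisfies {\rm(H2)}.
\end{enumerate}
In both cases, every local minimizer satisfying {\rm(H1)} satisfies \eqref{FO}.
\end{Thm}

\begin{Rem}\rm
The set $N$ can be nonempty. Take $m_0=e_3$, $m_\Omega=e_1$, $\delta=|\Omega|^{1/2}$ and $\Uad=\U_E$ with $E=\R e_3$. Every state has the form $\mu(t)e_3$, where $\mu$ solves a scalar ODE, and the direct method gives an optimal control. Since $g=\frac12|\Omega|\mu^2$, (H2) fails at that control.
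\end{Rem}

We turn to the quadratic growth condition: for some $\epsilon>0$,
\begin{equation}\label{QG}
\J(u)\ge\J(\tu)+\epsilon\|u-\tu\|_\U^2\qquad\text{for all }u\in\Uad\text{ near }\tu.
\end{equation}
Assume (H1) and (H2). A direction $h$ is \emph{feasible} if $\tu+\rho h\in\Uad$ for some $\rho>0$. The \emph{critical cone} $\mathcal C$ consists of the limits $h$ of feasible directions with $\mathcal Y(h)=0$. Set
\[
\Q_0(h)=\|h\|_\U^2+(\D h)^2+\lambda\big(2\,\D h\;g_{tu}h+g_{uu}[h,h]\big).
\]
This form contains no second time derivative. Define $C^1$ functions $\theta$ and $\Theta$ near $0$ by
\[
g(\tT+\theta(\sigma),\tu)=g_t\,\sigma,\qquad\theta(0)=0,\qquad\Theta(\sigma)=\tT\,(\theta(\sigma)-\sigma).
\]
If $r(s)=g(\tT+s,\tu)-g_ts$, then $\Theta=\lambda\,r\circ\theta$. Since $\theta'(0)=1$, we have
\[
\kappa_\pm:=\liminf_{\sigma\to0^\pm}\frac{2\Theta(\sigma)}{\sigma^2}=\lambda\liminf_{s\to0^\pm}\frac{2r(s)}{s^2}\in[-\infty,+\infty].
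\]
The joint curvature of the trajectory and of $\Uad$ in a direction $h\in\mathcal C$ is
\begin{equation}\label{K}
\K(h)=\inf\ \liminf_{k\to\infty}\Big(\frac{2\mathcal Y(h_k)}{\rho_k}+\frac{2\Theta(\rho_k\D h_k)}{\rho_k^2}+\|h_k-h\|_\U^2\Big).
\end{equation}
The infimum runs over all sequences $\rho_k\to0^+$ and $h_k\rightharpoonup h$ in $\U$ with $\tu+\rho_kh_k\in\Uad$.

\begin{Thm}[Second-Order Optimality Conditions]\label{T-SO}
Let $\Uad$ be closed and convex, and let $\tu\in\Uad$ have finite cost and satisfy {\rm(H1)}, {\rm(H2)} and \eqref{FO}.
\begin{enumerate}[(i)]
\item If $\tu$ is a local minimizer, then $\Q_0+\K\ge0$ on $\mathcal C$. If \eqref{QG} holds, then
\begin{equation}\label{SC}
\Q_0(h)+\K(h)>0\qquad\text{for all }h\in\mathcal C\setminus\{0\}.
\end{equation}
\item If $\kappa_\pm>-\infty$, then \eqref{QG} and \eqref{SC} are equivalent.
\item If $\kappa_\pm$ are finite, then $\K(h)\ge\kappa_+(\D h)_+^2+\kappa_-(\D h)_-^2$ on $\mathcal C$. Equality holds if the feasible directions in $\mathcal C$ are dense in $\mathcal C$.
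\end{enumerate}
\end{Thm}

Under (H3) we have $\kappa_\pm=\lambda g_{tt}$. By \eqref{G1}--\eqref{G3}, the form in \cite[Theorem 2.5]{PS} is then
\begin{equation}\label{Q}
\Q(h)=\Q_0(h)+\lambda\,g_{tt}\,(\D h)^2.
\end{equation}
Thus that theorem follows from (ii) and (iii).

The next theorem is our main result. Recall that $\mathcal S(\tu)$ is the set of local minimizers with cost $\J(\tu)$.

\begin{Thm}[Growth of Finite Order]\label{T-FG}
Let $\Uad=\U_{E,R}$, and let $\tu$ be a local minimizer with $\tT<T$. If $E\ne V$, assume also that $\delta\notin N$ or, more generally, that {\rm(H2)} holds.
\begin{enumerate}[(i)]
\item We have $\tu_t\in\U$ and $\tm\in C^2((0,T];H)$. In particular, {\rm(H3)} holds.
\item There is $\nu\ge0$, equal to zero if $\|\tu\|_Y<R$, such that $\mathcal Y=-\nu(\tu,\cdot)_Y$ on $\U_E$. Condition \eqref{QG} holds if and only if $\Q(h)+\nu\|h\|_Y^2>0$ for all $h\in\mathcal C\setminus\{0\}$.
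\item Whether or not \eqref{QG} holds, there are $q\in[2,\infty)$ and $\epsilon>0$ such that
\begin{equation}\label{FG}
\J(u)\ge\J(\tu)+\epsilon\,\dist\big(u,\mathcal S(\tu)\big)^q\qquad\text{for all }u\in\Uad\text{ near }\tu.
\end{equation}
Moreover, a neighbourhood of $\tu$ in $\mathcal S(\tu)$ is homeomorphic to a semianalytic subset of a finite-dimensional space.
\end{enumerate}
\end{Thm}

At a strict local minimizer, \eqref{FG} becomes $\J(u)\ge\J(\tu)+\epsilon\|u-\tu\|_\U^q$.

\begin{Thm}[Global Growth and Stability]\label{T-ST}
Let $\Uad=\U_{E,R}$, where $E=V$ or $\delta\notin N$. If $n=3$, assume that $\|m_0\|_{H^2}+R\le c_0$. Suppose that $J_*:=\inf_{\Uad}\J<T^2/2$. Then the set $\mathcal S_*$ of optimal controls is nonempty and compact, and it has finitely many connected components. There are $q\ge2$ and $\epsilon,C>0$ with the following properties.
\begin{enumerate}[(i)]
\item $\J(u)\ge J_*+\epsilon\min\{1,\dist(u,\mathcal S_*)\}^q$ for all $u\in\Uad$.
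\item If $\varrho=\|m_\Omega'-m_\Omega\|+|\delta'-\delta|$ is small, then the problem with data $(m_\Omega',\delta')$ has an optimal control. For each such control $u'$, with entrance time $T'$, there is $\tu\in\mathcal S_*$ with
\[
\|u'-\tu\|_\U+|T'-\tT|\le C\varrho^{1/q}.
\]
\end{enumerate}
\end{Thm}

\begin{Lem}\label{L-LT}
If $\Uad=\U$, then $J_*<T^2/2$ for all sufficiently large $T$.
\end{Lem}

This lemma is proved in the Appendix. Thus, for $n\le2$ and unconstrained controls, Theorem \ref{T-ST} applies to all data once the horizon is long enough. Our last result shows the limits of Theorem \ref{T-FG}.

\begin{Pro}\label{P-EX}
Let $n\in\{1,2,3\}$, $T>0$, $m_0=\frac\pi2e_3$ and $m_\Omega=-m_0$. On every sufficiently small ball $\Omega$, each of the following occurs for a suitable $\delta$, at controls satisfying {\rm(H1)} and {\rm(H2)}.
\begin{enumerate}[(i)]
\item For $\Uad=\U$, there is a strict local minimizer at which \eqref{FG} fails for every $q<4$.
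\item For $\Uad=\U$, there is a circle of local minimizers of equal cost.
\item For some compact convex set $\Uad$, there is a strict local minimizer at which \eqref{FG} fails for every $q$.
\end{enumerate}
\end{Pro}

\subsection{Inequalities}
We use the continuous embeddings $\U\hookrightarrow C([0,T];H)$ and $\M\hookrightarrow C([0,T];H^2_N)$, and the compactness of $\M\hookrightarrow C([0,T];V)$ (see \cite{JS}). Since $n\le3$, we have $\|\xi\zeta\|_{H^1}\le C\|\xi\|_{H^2}\|\zeta\|_{H^1}$. Consequently,
\begin{equation}\label{POL}
F:\M\times Y\to Y\quad\text{and}\quad F:H^2_N\times H\to H\quad\text{are continuous polynomial maps.}
\end{equation}

\begin{Lem}\label{L-TC}
Let $\psi$ be an increasing piecewise affine bijection of $[0,T]$ with $\omega:=\|\psi'-1\|_{L^\infty}\le\frac12$, and let $u\in\U$. Then $\|u\circ\psi\|_\U\le2\|u\|_\U$, and $u\circ\psi\to u$ in $\U$ as $\omega\to0$. If $u_t\in\U$, then
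\begin{equation}\label{TC}
\|u\circ\psi-u\|_\U\le C\omega\|u_t\|_\U.
\end{equation}
\end{Lem}
\begin{proof}
The first bound follows by a change of variables. If $X$ is a Hilbert space and $w\in H^1(0,T;X)$, then
\[
w(\psi(t))-w(t)=(\psi(t)-t)\int_0^1w_t\big(t+s(\psi(t)-t)\big)\,ds.
\]
Each map $t\mapsto t+s(\psi(t)-t)$ has derivative at least $\frac12$. Hence $\|w\circ\psi-w\|_{L^2(0,T;X)}\le\sqrt2\,T\omega\|w_t\|_{L^2(0,T;X)}$. Apply this to $(w,X)=(u,V)$ and $(u_t,V^*)$, and use $(u\circ\psi)_t=\psi'\,u_t\circ\psi$, to obtain \eqref{TC}. The convergence follows because $C^\infty([0,T];V)$ is dense in $\U$.
\end{proof}

\begin{Lem}\label{L-NC}
Let $\tu\in\U_{E,R}$ and $\ell\in\U^*$ satisfy $\ell(u-\tu)\ge0$ for all $u\in\U_{E,R}$. Then $\ell=-\nu(\tu,\cdot)_Y$ on $\U_E$ for some $\nu\ge0$, with $\nu=0$ if $\|\tu\|_Y<R$.
\end{Lem}
\begin{proof}
If $\|\tu\|_Y<R$, then every $h\in\U_E$ is feasible. Otherwise every $h\in\U_E$ with $(\tu,h)_Y<0$ is feasible, so $\ell\ge0$ on this half-space.
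\end{proof}

\begin{Lem}[\L ojasiewicz; see \cite{Lo,BM}]\label{L-LO}
Let $\varphi$ be real analytic on an open set $U\subset\R^d$, with nonempty zero set $Z$. For each compact $K\subset U$ there are $c,q>0$ such that $|\varphi|\ge c\,\dist(\cdot,Z)^q$ on $K$. Moreover, semianalytic sets are locally connected.
\end{Lem}

\section{Linearized System and First-Order Optimality Condition}\label{S-FO}

\subsection{Linearized System}
\begin{Lem}\label{L-LS}
Let $u\in\mathcal O$ and $m=m_u$. For $f\in Y$, the problem $\mathcal L_uz=f$, $z(0)=0$ has a solution $z\in\M$ with $\|z\|_\M\le C\|f\|_Y$, and it is the only weak solution in $\U$. Problem \eqref{AS} has a unique solution $p\in L^2(0,\tau;V)\cap H^1(0,\tau;V^*)$, and $\|p\|_{L^2(0,\tau;V)}\le C\|p(\tau)\|$. The constants depend only on $\Omega$, $T$ and bounds for $\|m\|_\M$ and $\|u\|_\U$.
\end{Lem}
\begin{proof}
Solvability in $\M$ is \cite[Lemma 4.1]{PS}, and it needs no smallness. Indeed, $(m\times\nabla\Delta z,\nabla\Delta z)=0$, so the Galerkin approximations built from Neumann eigenfunctions satisfy
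\[
\frac d{dt}\big(\|z\|^2+\|\Delta z\|^2\big)+\|\nabla\Delta z\|^2
\le C\big(1+\|m\|_{H^3}^2+\|m\|_{H^2}^4+\|u\|_V^2\big)\|z\|_{H^2}^2+C\|f\|_V^2,
\]
with a coefficient integrable in time.

Since $m\in C([0,T];H^2_N)$ and $u\in C([0,T];H)$, the form $\mathfrak a(t)$ is bounded on $V\times V$ and norm continuous in $t$. Also,
\[
\mathfrak a(t;z,z)\ge\|z\|_V^2-C\|z\|_{L^3}\|\nabla m\|_{L^6}\|\nabla z\|\ge\tfrac12\|z\|_V^2-C\|z\|^2.
\]
Lions' theorem on parabolic equations given by such forms yields the remaining assertions.
\end{proof}

\begin{Lem}\label{L-G}
The set $\mathcal O$ is open in $\U$, and $u\mapsto g(\cdot,u)$ is real analytic from $\mathcal O$ to $C^1([0,T])$. Formulas \eqref{G1}--\eqref{G3} hold. For each $u\in\mathcal O$, the map $t\mapsto g_{tu}(t,u)\in\U^*$ is norm continuous, and the quadratic forms $h\mapsto g_{uu}(t,u)[h,h]$ are weakly sequentially continuous.
\end{Lem}
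\begin{proof}
By \eqref{POL} and Lemma \ref{L-LS}, the analytic implicit function theorem applies to $m_t-F(m,u)=0$ on $\{m\in\M:m(0)=m_0\}\times\U$. Hence $\mathcal O$ is open and $u\mapsto m_u\in\M$ is analytic. The second map in \eqref{POL} shows that $u\mapsto\partial_tm_u\in C([0,T];H)$ is analytic too. This proves the first assertion.

The first derivative of $m_u$ in the direction $h$ is $z_h$. The second derivative $\xi$ solves
\[
\mathcal L_u\xi=2\big(z\times\Delta z+z\times h-2(m\cdot z)z-|z|^2m\big),\qquad\xi(0)=0.
\]
For $w\in\M$ with $w(0)=0$, \eqref{AS} gives $(p(\tau),w(\tau))=\int_0^\tau(\mathcal L_uw,p)\,dt$. Formulas \eqref{G1}--\eqref{G3} follow.

Let $h$ range over the unit ball of $\U$. The functions $h$ are equicontinuous in time with values in $V^*$, and the functions $z_h$ are equicontinuous with values in $V$. Therefore the functions
\[
\partial_tz_h=-\mathfrak a(t;z_h,\cdot)+h+m\times h
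\]
are equicontinuous with values in $V^*$. They are also bounded in $C([0,T];H)$. As $V$ is dense in $H$, the functions $t\mapsto(e,\partial_tz_h(t))$ are equicontinuous for every $e\in H$. With \eqref{G2}, this gives the continuity of $g_{tu}$.

Finally, let $h_k\rightharpoonup h$ in $\U$. Then $z_{h_k}\to z_h$ strongly in $C([0,T];L^4)$, while $\Delta z_{h_k}$ and $h_k$ converge weakly in $L^2(0,T;H)$. Since $p\in L^2(0,\tau;L^4)$, we can pass to the limit in \eqref{G3}.
\end{proof}

In particular, $g$ is jointly $C^1$ and $g_{uu}$ is jointly norm continuous. The next lemma confines the lack of time regularity to the scalar function $\Theta$.

\begin{Lem}\label{L-EXP}
Let $\tu$ have finite cost and satisfy {\rm(H1)} and {\rm(H2)}. There are a neighbourhood of $\tu$ in $\U$ and an open interval $I\ni\tT$ such that every $u$ in this neighbourhood satisfies {\rm(H1)} and {\rm(H2)}, and $T^*(u)$ is the only zero of $g(\cdot,u)$ in $I$. The map $T^*$ is $C^1$ there, and
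\begin{equation}\label{EXP}
\J(\tu+h)-\J(\tu)=\mathcal Y(h)+\Theta(\D h)+\tfrac12\Q_0(h)+o(\|h\|_\U^2).
\end{equation}
In particular, $\J'(\tu)=\mathcal Y$.
\end{Lem}
\begin{proof}
The implicit function theorem gives a unique zero of $g(\cdot,u)$ in a small interval $I$, depending on $u$ in a $C^1$ way. On the compact part of $[0,T]$ to the left of $I$, the function $g(\cdot,\tu)$ is positive, and hence so is $g(\cdot,u)$ for $u$ near $\tu$. This zero is therefore $T^*(u)$, and
\[
s:=T^*(\tu+h)-\tT=\D h+o(\|h\|_\U).
\]
Expand $g(\tT+s,\cdot)$ about $\tu$ and use Lemma \ref{L-G}. With $b(h)=\D h\;g_{tu}h+\frac12g_{uu}[h,h]$, this gives
\[
0=g(\tT+s,\tu+h)=g(\tT+s,\tu)+g_uh+b(h)+o(\|h\|_\U^2).
\]
Since $\theta'$ is continuous and $\theta'(0)=1$, it follows that
\[
s=\theta\Big(\D h-\frac{b(h)}{g_t}+o(\|h\|_\U^2)\Big)=\theta(\D h)-\frac{b(h)}{g_t}+o(\|h\|_\U^2).
\]
Thus $\tT s=\lambda g_uh+\Theta(\D h)+\lambda b(h)+o(\|h\|_\U^2)$. Inserting this in
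\[
\J(\tu+h)-\J(\tu)=\tT s+\tfrac12s^2+((\tu,h))+\tfrac12\|h\|_\U^2
\]
gives \eqref{EXP}. The last assertion follows from $\Theta(\sigma)=o(\sigma)$.
\end{proof}

\subsection{First-Order Optimality Condition}
\begin{proof}[Proof of Theorem \ref{T-TR}]
\textbf{Step I:} Proof of (i).
Write $\J_\delta$ to show the dependence of the cost on the radius. Let $\{B_i\}$ be a countable base of open balls of $\U$, and put $v_i(\delta)=\inf_{\Uad\cap B_i}\J_\delta$. Each $v_i:(0,\delta_0)\to[0,\infty]$ is nonincreasing. Let $N$ be the set of $\delta$ at which some $v_i$ is finite but has no finite right derivative. By Lebesgue's theorem on monotone functions, $N$ is a null set.

Let $\delta\notin N$ and let $\tu$ be a local minimizer. Choose $i$ with $\tu\in B_i$ and $v_i(\delta)=\J_\delta(\tu)$. Put $d(t)=\|\tm(t)-m_\Omega\|$. For $t<\tT$ close to $\tT$ we have $\delta<d(t)<\delta_0$, and $\tm$ reaches the ball of radius $d(t)$ no later than $t$. Hence, for some $C>0$,
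\[
\tfrac12(\tT^2-t^2)\le v_i(\delta)-v_i(d(t))\le C\big(d(t)-\delta\big).
\]
Dividing by $\tT-t$ and letting $t\to\tT$ gives $d'(\tT)\le-\tT/C$, which proves (H2).

\smallskip
\noindent\textbf{Step II:} If (H2) fails at a local minimizer, then $g_u(u-\tu)\ge0$ for all $u\in\Uad$.

Since $g(t,\tu)>0$ for $t<\tT$, the failure of (H2) means that $g_t=0$. Suppose that $h=u-\tu$ satisfies $g_uh<0$. For every fixed $K>0$ and all small $\rho>0$,
\[
g(\tT-K\rho,\tu+\rho h)=\rho\,g_uh+o(\rho)<0.
\]
Thus $T^*(\tu+\rho h)\le\tT-K\rho$, and
\[
\J(\tu+\rho h)-\J(\tu)\le\rho\big[((\tu,h))-K\tT\big]+O(\rho^2).
\]
For large $K$, this contradicts local minimality.

\smallskip
\noindent\textbf{Step III:} Proof of (ii).
Suppose that (H2) fails. By Step II and Lemma \ref{L-NC}, $g_u=-\nu(\tu,\cdot)_Y$ on $\U$. Take $h=\chi(t)\varphi$ in \eqref{G1}, with $\chi$ smooth and $\varphi\in H^2_N$. We obtain
\[
\mathbf 1_{(0,\tT)}(t)\,\big(p(t)+p(t)\times\tm(t),\varphi\big)=-\nu\big(\tu(t),\varphi-\Delta\varphi\big)\qquad\text{for a.e. }t\in(0,T).
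\]
The right-hand side is continuous in $t$. It vanishes at $\tT$, because either $\nu=0$ or it vanishes on the nonempty interval $(\tT,T)$. Since $p\in C([0,\tT];H)$, we conclude that $p(\tT)+p(\tT)\times\tm(\tT)=0$. Taking the inner product with $p(\tT)$ gives $\delta^2=\|p(\tT)\|^2=0$, a contradiction.

Finally, under (H1) and (H2) we have $\J'(\tu)=\mathcal Y$ by Lemma \ref{L-EXP}, so a local minimizer satisfies \eqref{FO}.
\end{proof}

\section{Second-Order Optimality Condition}\label{S-SO}

\begin{proof}[Proof of Theorem \ref{T-SO}]
Let $\rho_k\to0^+$ and $h_k\rightharpoonup h$, with $\tu+\rho_kh_k\in\Uad$. Let $A_k$ denote the expression in parentheses in \eqref{K}. By Lemma \ref{L-G}, the form $\Q_0-\|\cdot\|_\U^2$ is weakly sequentially continuous. Hence $\Q_0(h_k)=\Q_0(h)+\|h_k-h\|_\U^2+o(1)$, and \eqref{EXP} gives
\begin{equation}\label{DQ}
\frac{2}{\rho_k^2}\big(\J(\tu+\rho_kh_k)-\J(\tu)\big)=\Q_0(h)+A_k+o(1).
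\end{equation}

\noindent\textbf{Step I:} Necessity.
Suppose that \eqref{QG} holds with some $\epsilon\ge0$. The left-hand side of \eqref{DQ} is then at least $2\epsilon\|h_k\|_\U^2$ for large $k$. Therefore $\Q_0(h)+\K(h)\ge2\epsilon\|h\|_\U^2$, which proves (i).

\smallskip
\noindent\textbf{Step II:} Sufficiency.
Suppose that $\kappa_\pm>-\infty$ and that \eqref{QG} fails. Then there are sequences as above with $\|h_k\|_\U=1$, for which the upper limit of \eqref{DQ} is at most zero. The cone of feasible directions is convex, so $h$ lies in its closure. Since $\Theta(\sigma)\ge-C\sigma^2$ for small $\sigma$,
\[
A_k\ge\frac{2\mathcal Y(h_k)}{\rho_k}-2C(\D h_k)^2+\|h_k-h\|_\U^2.
\]
By \eqref{FO}, $\mathcal Y(h_k)\ge0$. As $A_k$ is bounded above, it follows that $\mathcal Y(h_k)\to0$, so $h\in\mathcal C$. If $h=0$, then $\liminf A_k\ge1$, contradicting the bound on \eqref{DQ}. Thus $h\ne0$ and $\Q_0(h)+\K(h)\le0$, so \eqref{SC} fails. This proves (ii).

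\smallskip
\noindent\textbf{Step III:} The curvature term.
Put $\kappa(h)=\kappa_+(\D h)_+^2+\kappa_-(\D h)_-^2$. The inequality $\K(h)\ge\kappa(h)$ follows from $\mathcal Y(h_k)\ge0$, the convergence $\D h_k\to\D h$ and the definition of $\kappa_\pm$. Suppose now that feasible directions $h_k\in\mathcal C$ converge strongly to $h$. We can choose $\rho_k\in(0,1/k)$ such that $\tu+\rho_kh_k\in\Uad$ and $2\rho_k^{-2}\Theta(\rho_k\D h_k)\le\kappa(h_k)+1/k$. Then $\liminf A_k\le\kappa(h)$, which proves (iii).
\end{proof}

\section{Growth of Finite Order and Stability}\label{S-FG}

We begin with two lemmas on regularity in time.

\begin{Lem}\label{L-RU}
Let $u\in\U_E$, $f\in Y$ and $\nu\ge0$ satisfy
\[
((u,h))+\nu(u,h)_Y=\int_0^T(f,h)\,dt\qquad\text{for all }h\in\U_E.
\]
Then $u_t\in\U$ and $\|u_t\|_\U\le\|f\|_Y$.
\end{Lem}
\begin{proof}
For $k\ge1$, put $\omega_k=k\pi/T$, $c_k=\sqrt{2/T}\cos\omega_kt$ and $s_k=\sqrt{2/T}\sin\omega_kt$. Let $u_k=\int_0^Tuc_k\,dt\in E$ and $f_k=\int_0^Tfc_k\,dt\in V$. Integration by parts gives $u_t=-\sum_k\omega_ku_ks_k$ in $L^2(0,T;V^*)$. Testing with $h=u_kc_k$ yields
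\[
N_k^2:=\|u_k\|_V^2+\omega_k^2\|u_k\|_{V^*}^2\le(f_k,u_k)\le\|f_k\|_V\|u_k\|_{V^*}\le\omega_k^{-1}\|f_k\|_VN_k.
\]
The terms of the series for $u_t$ are orthogonal in $\U$, and their norms are $\omega_kN_k\le\|f_k\|_V$. The claim follows from Bessel's inequality.
\end{proof}

\begin{Lem}\label{L-RM}
If $u\in\mathcal O$ and $u_t\in\U$, then $m_u\in C^2((0,T];H)$.
\end{Lem}
\begin{proof}
Write $m=m_u$, $v=m_t\in Y$ and $f=u_t+m\times u_t\in Y\cap C([0,T];H)$. For $\varphi\in C^\infty(\overline\Omega;\R^3)$,
\[
(v,\varphi)=-(\nabla m+m\times\nabla m,\nabla\varphi)+\big(u+m\times u-(1+|m|^2)m,\varphi\big).
\]
Since $m,u\in H^1(0,T;V)$, the right-hand side has the weak time derivative $-\mathfrak a(t;v,\varphi)+(f,\varphi)$. The form $\mathfrak a$ is bounded on $V\times V$, so $v\in\U$ and $\mathcal L_uv=f$ weakly. Then $tv$ vanishes at $t=0$, and $\mathcal L_u(tv)=tf+v\in Y$. Lemma \ref{L-LS} gives $tv\in\M$, whence $v\in C((0,T];H^2_N)$. By \eqref{POL}, $v_t=F_m(m,u)v+f$ belongs to $C((0,T];H)$.
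\end{proof}

\begin{proof}[Proof of Theorem \ref{T-FG}]
By Theorem \ref{T-TR} and Lemma \ref{L-EXP}, the control $\tu$ satisfies (H2) and \eqref{FO}.

\smallskip
\noindent\textbf{Step I:} Regularity.
Lemma \ref{L-NC} gives the multiplier $\nu$ of assertion (ii). By \eqref{G1}, Lemma \ref{L-RU} applies to $\tu$ with
\[
f=-\lambda\,\mathbf 1_{(0,\tT)}\,(p+p\times\tm)\in Y.
\]
Together with Lemma \ref{L-RM}, this proves (i). The same argument applies to every local minimizer $u'$ near $\tu$. The corresponding values of $\lambda$, $\|p\|_{L^2(0,T^*(u');V)}$ and $\|m_{u'}\|_\M$ are bounded, by Lemmas \ref{L-LS}--\ref{L-EXP}. Hence
\begin{equation}\label{UR}
\|u'_t\|_\U\le C\qquad\text{for all local minimizers }u'\text{ near }\tu.
\end{equation}

\noindent\textbf{Step II:} Proof of (ii).
By (i), $\Theta(\sigma)=\frac12\lambda g_{tt}\sigma^2+o(\sigma^2)$. In view of Theorem \ref{T-SO}, it suffices to show that
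\[
\K(h)=\lambda g_{tt}(\D h)^2+\nu\|h\|_Y^2\qquad\text{for }h\in\mathcal C.
\]
If $\tu+\rho_kh_k\in\Uad$, then $2\mathcal Y(h_k)/\rho_k\ge\nu\|h_k\|_Y^2$, with equality when $\nu=0$ or $\|\tu+\rho_kh_k\|_Y=R$. This gives the lower bound. For the upper bound, define $h_\rho$ by
\[
\tu+\rho h_\rho=\min\{1,R/\|\tu+\rho h\|_Y\}\,(\tu+\rho h).
\]
If $\|\tu\|_Y<R$, then $h_\rho=h$ for small $\rho$. Otherwise $(\tu,h)_Y\le0$, so the minimum is $1+O(\rho^2)$ and $h_\rho\to h$ in $\U$. If $\nu>0$, then $(\tu,h)_Y=0$, and so $\|\tu+\rho h_\rho\|_Y=R$. In all cases $h_\rho$ attains the lower bound in the limit.

\smallskip
\noindent\textbf{Step III:} An analytic reformulation.
For $\tau$ in a small interval $I\ni\tT$, let $\psi_\tau$ be the bijection of $[0,T]$ which fixes the endpoints, maps $\tT$ to $\tau$, and is affine on $[0,\tT]$ and on $[\tT,T]$. Its derivative is $\tau/\tT$ on the first interval and $(T-\tau)/(T-\tT)$ on the second. For $x=(\tau,v)\in I\times\U_E$, put
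\[
\Pi x=v\circ\psi_\tau^{-1},\qquad\text{and let}\qquad\widetilde x=(\tT,\tu).
\]
By Lemma \ref{L-TC}, $x\mapsto(\tau,\Pi x)$ is a homeomorphism of $I\times\U_E$ which fixes $\widetilde x$.

A function $y\in\M$ solves
\[
y_t=\psi_\tau'\,F(y,v),\qquad y(0)=m_0,
\]
if and only if $y\circ\psi_\tau^{-1}$ is the regular solution for the control $\Pi x$. This equation is polynomial in $(y,\tau,v)$, with values in $Y$. Its derivative in $y$ at $(\tm,\widetilde x)$ is $\mathcal L_{\tu}$. Hence $y$ depends analytically on $x$ near $\widetilde x$. The following functions are therefore analytic near $\widetilde x$:
\begin{align*}
G(x)&:=g(\tau,\Pi x)=\tfrac12\|y(\tT)-m_\Omega\|^2-\tfrac12\delta^2,\\
j(x)&:=\tfrac12\tau^2+\tfrac12\|\Pi x\|_\U^2=\tfrac12\tau^2+\tfrac12\int_0^T\Big(\psi_\tau'\|v\|_V^2+\frac{\|v_t\|_{V^*}^2}{\psi_\tau'}\Big)dt,\\
B(x)&:=\tfrac12\|\Pi x\|_Y^2-\tfrac12\|\tu\|_Y^2=\tfrac12\int_0^T\psi_\tau'\|v\|_V^2\,dt-\tfrac12\|\tu\|_Y^2.
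\end{align*}
By Lemma \ref{L-EXP}, $\Pi$ maps a neighbourhood of $\widetilde x$ in $\{G=0\}$ homeomorphically onto a neighbourhood of $\tu$ in $\U_E$, and $\J\circ\Pi=j$ there.

We treat the case $\|\tu\|_Y=R$, in which admissibility means $B\le0$. If $\|\tu\|_Y<R$, the proof is the same with $B$, $\beta$ and $\mu_2$ omitted.

\smallskip
\noindent\textbf{Step IV:} Reduction to finite dimensions.
The functionals $G'(\widetilde x)$ and $B'(\widetilde x)$ are linearly independent. Indeed, suppose that $a_1G'(\widetilde x)+a_2B'(\widetilde x)=0$. By (i) and \eqref{TC}, the points $x_\tau=(\tau,\tu\circ\psi_\tau)$ satisfy $\|x_\tau-\widetilde x\|_{\R\times\U}\le C|\tau-\tT|$. Hence
\[
a_1\,g(\tau,\tu)=a_1G(x_\tau)+a_2B(x_\tau)=O(|\tau-\tT|^2),
\]
and (H2) gives $a_1=0$. Since $B'(\widetilde x)(0,\tu)=R^2$, also $a_2=0$.

Let $W=\ker G'(\widetilde x)\cap\ker B'(\widetilde x)\subset\R\times\U_E$, with orthogonal projection $P_W$. Apply the analytic inverse function theorem to $x\mapsto(G(x),B(x),P_W(x-\widetilde x))$. We obtain an analytic parametrization $x(\beta,w)$ of $\{G=0\}$ near $\widetilde x$ by small $(\beta,w)\in\R\times W$. It satisfies $B(x(\beta,w))=\beta$, and $\partial_wx(0,0)$ is the inclusion of $W$. The analytic function
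\[
\Phi(\beta,w)=j(x(\beta,w))-j(\widetilde x)
\]
vanishes at $0$ and is nonnegative for $\beta\le0$.

Thus $j'(\widetilde x)$ vanishes on $W$, and there are $\mu_1,\mu_2\in\R$ such that $L=j+\mu_1G+\mu_2B$ has a critical point at $\widetilde x$. From $L(x(\beta,w))=j(\widetilde x)+\Phi(\beta,w)+\mu_2\beta$ we get
\[
\mu_2=-\Phi_\beta(0)\ge0,\qquad\Phi_{ww}(0)=L''(\widetilde x)|_{W\times W}.
\]
Since $\psi_{\tT}$ is the identity, we have, for $h\in\U_E$,
\[
L''(\widetilde x)[(0,h),(0,h)]=\|h\|_\U^2+\mu_1g_{uu}[h,h]+\mu_2\|h\|_Y^2.
\]
By Lemma \ref{L-G}, the form $g_{uu}$ is represented by a compact operator. So $W\cap(\{0\}\times\U_E)$ has a closed subspace $W_1$ of finite codimension on which $\Phi_{ww}(0)[w,w]\ge\frac12\|w\|_W^2$.

Write $W=W_0\oplus W_1$ with $\dim W_0<\infty$, and use the coordinates $\xi=(\beta,w_0)$ and $w_1$. The implicit function theorem solves $\Phi_{w_1}=0$ by an analytic map $w_1=\zeta(\xi)$ with $\zeta(0)=0$. Set $\Phi_0(\xi)=\Phi(\xi,\zeta(\xi))$. Near the origin, Taylor's formula gives
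\begin{equation}\label{RED}
\Phi(\xi,w_1)\ge\Phi_0(\xi)+\tfrac18\|w_1-\zeta(\xi)\|_W^2,\qquad\text{and }\Phi_0(\xi)\ge0\text{ if }\beta\le0.
\end{equation}
An admissible control near $\tu$ with cost $\J(\tu)$ is itself a local minimizer. By \eqref{RED}, the map $\xi\mapsto\Pi x(\xi,\zeta(\xi))$ is therefore a homeomorphism from a neighbourhood of $0$ in
\[
Z=\{\xi:\beta\le0,\ \Phi_0(\xi)=0\}
\]
onto a neighbourhood of $\tu$ in $\mathcal S(\tu)$. This proves the last assertion of (iii).

\smallskip
\noindent\textbf{Step V:} Proof of \eqref{FG}.
Let $u\in\Uad$ be near $\tu$. Write $u=\Pi x$, where $x=(\tau,v)=x(\xi,w_1)$ and $\beta\le0$. Apply Lemma \ref{L-LO} to the analytic function $(b,w_0)\mapsto\Phi_0(-b^2,w_0)$. It gives $q\ge2$, independent of $u$, and a point $\xi'\in Z$ with
\[
|\xi-\xi'|\le C\Phi_0(\xi)^{1/q}.
\]
Put $x'=(\tau',v')=x(\xi',\zeta(\xi'))$ and $u'=\Pi x'$. Then $u'$ is near $\tu$ and belongs to $\mathcal S(\tu)$. Analytic maps are locally Lipschitz, so \eqref{RED} yields
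\begin{equation}\label{RD}
|\tau-\tau'|+\|v-v'\|_\U\le C\big(|\xi-\xi'|+\|w_1-\zeta(\xi)\|_W\big)\le C\big(\J(u)-\J(\tu)\big)^{1/q}.
\end{equation}

It remains to return to the original time variable. The map $\psi=\psi_{\tau'}\circ\psi_\tau^{-1}$ satisfies $\|\psi'-1\|_{L^\infty}\le C|\tau-\tau'|$, and
\[
u-u'=(v-v')\circ\psi_\tau^{-1}+(u'\circ\psi-u').
\]
In the last term the change of time acts only on the local minimizer $u'$. Lemma \ref{L-TC} and \eqref{UR} give $\|u-u'\|_\U\le2\|v-v'\|_\U+C|\tau-\tau'|$. With \eqref{RD}, this proves \eqref{FG}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-ST}]
Put $d(t,u)=\|m_u(t)-m_\Omega\|$.

\smallskip
\noindent\textbf{Step I:} Compactness.
Let $(\tau_k,u_k)\in[0,T]\times\Uad$ be bounded. Along a subsequence, $\tau_k\to\tau$ and $u_k\rightharpoonup u\in\Uad$. By Theorem \ref{T-RS}, we may assume that the states converge weakly in $\M$ and strongly in $C([0,T];V)$. We can then pass to the limit in \eqref{NLP}, so $d(\tau_k,u_k)\to d(\tau,u)$. Suppose in addition that
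\[
\limsup d(\tau_k,u_k)\le\delta,\qquad\limsup\tfrac12\big(\tau_k^2+\|u_k\|_\U^2\big)\le J_*.
\]
Then $J_*\le\J(u)\le\frac12(\tau^2+\|u\|_\U^2)\le J_*$. Hence $u\in\mathcal S_*$, $\tau=T^*(u)$ and $\|u_k\|_\U\to\|u\|_\U$, so $u_k\to u$ strongly. In particular, $\mathcal S_*$ is nonempty and compact.

\smallskip
\noindent\textbf{Step II:} Proof of (i).
Since $J_*<T^2/2$, Theorem \ref{T-FG} applies at every $\tu\in\mathcal S_*$, with $\mathcal S(\tu)=\mathcal S_*$. So $\mathcal S_*$ is compact and locally connected, and it has finitely many components. Cover it by finitely many open sets on which \eqref{FG} holds, and let $q$ be the largest exponent. By Step I, the infimum of $\J$ over the rest of $\Uad$ exceeds $J_*$. This proves (i).

\smallskip
\noindent\textbf{Step III:} Proof of (ii).
Fix $\tu\in\mathcal S_*$. By (H2), $d(\tT+C\varrho,\tu)\le\delta-\varrho$ for a suitable $C$ and all small $\varrho$. The perturbed problem therefore has infimum at most $J_*+C\varrho$. This infimum is attained, by the first part of Step I.

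Let $u'$ be optimal for the perturbed problem. For small $\varrho$ we have $T'>0$, and so $|d(T',u')-\delta|\le\varrho$. By Step I, as $\varrho\to0$ all such pairs $(T',u')$ approach the compact set $\{(T^*(u),u):u\in\mathcal S_*\}$. Near this set, $\partial_td\le-c<0$. By Lemma \ref{L-EXP}, it follows that $|T^*(u')-T'|\le C\varrho$. Hence $\J(u')\le J_*+C\varrho$, and (i) gives $\dist(u',\mathcal S_*)\le C\varrho^{1/q}$. The estimate for the times follows because $T^*$ is locally Lipschitz near the compact set $\mathcal S_*$.
\end{proof}

\section{Degenerate Minimizers in Magnetization Reversal}\label{S-EX}

\begin{proof}[Proof of Proposition \ref{P-EX}]
Put $a=\pi/2$. Let $\Omega$ be a ball of radius $\ell$, and write $|\Omega|=\eta^8$ and $\delta=d\,|\Omega|^{1/2}$. We take $\eta>0$ small and $d$ close to $a$.

\smallskip
\noindent\textbf{Step I:} Spatially uniform controls.
For a uniform control, \eqref{NLP} is an ODE with a global solution, and $\|u\|_\U^2=|\Omega|\,\|u\|_{H^1(0,T)}^2$. Given $\tau=\eta^2\sigma\in(0,T)$, we can write $u$ uniquely as
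\[
u(t)=\frac{w+\eta k(t/\tau)}{\tau}\quad(t\le\tau),\qquad
u(t)=\frac w\tau\,\frac{\cosh(T-t)}{\cosh(T-\tau)}+e(t)\quad(t\ge\tau).
\]
Here $w=(w_\perp,w_3)\in\R^2\times\R$, $k\in H^1(0,1;\R^3)$ with $k(1)=0$, and $e(\tau)=0$. The two terms on $[\tau,T]$ are orthogonal in $H^1(\tau,T)$. A direct computation gives
\[
\tfrac12\tau^2+\tfrac12\|u\|_\U^2=\eta^4j_\eta+\tfrac12|\Omega|\,\|e\|_{H^1(\tau,T)}^2,
\]
where
\[
2j_\eta=\sigma^2+\frac{\tanh(T-\eta^2\sigma)}{\sigma^2}|w|^2+\frac{\|k'\|_{L^2(0,1)}^2}{\sigma^3}+\frac{\eta^2}{\sigma}\|w+\eta k\|_{L^2(0,1)}^2.
\]
The function $y(s)=m(\tau s)$ solves
\[
y'=w+\eta k+y\times(w+\eta k)-\eta^2\sigma(1+|y|^2)y,\qquad y(0)=ae_3.
\]
The state lies on the target sphere at time $\tau$ exactly when $D_\eta:=|y(1)+ae_3|^2=d^2$. Both $j_\eta$ and $D_\eta$ are analytic in $(\eta,\sigma,w,k)$, including at $\eta=0$. They are invariant under rotations of $(w,k)$ about $e_3$.

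\smallskip
\noindent\textbf{Step II:} The case $\eta=0$.
Here $y(s)=sw+a\mathcal R_se_3$, where $\mathcal R_s$ is the rotation about $w$ through the angle $-s|w|$. With $\rho=|w|$, we obtain for $w$ near $-ae_3$
\begin{align*}
D_0&=\rho^2+4a^2+4aw_3-2a^2(1-\cos\rho)\frac{|w_\perp|^2}{\rho^2}\\
&=(2a-\rho)^2+\frac{2a}{\rho^2}\big[\rho-a(1-\cos\rho)\big]|w_\perp|^2+\frac a{2\rho^3}|w_\perp|^4+O(|w_\perp|^6).
\end{align*}
The equation $D_0=d^2$ therefore gives, with $\rho_0=2a-d$,
\[
\rho=\rho_0+\alpha_0(d)|w_\perp|^2+\beta_0(d)|w_\perp|^4+O(|w_\perp|^6),\qquad
\alpha_0(d)=\frac{a\,[\rho_0-a(1-\cos\rho_0)]}{d\rho_0^2}.
\]
Since $a=\pi/2$,
\begin{equation}\label{AB}
\alpha_0(a)=0,\qquad\alpha_0'(a)=\frac{a-1}{a^2}>0,\qquad\beta_0(a)=\frac1{4a^3}>0.
\end{equation}
For fixed $w$, the function $j_0$ is minimized at $k=0$ and $\sigma^4=\rho^2\tanh T$. Its Hessian in $(\sigma,k)$ is coercive there, and the minimum value is $\rho\sqrt{\tanh T}$.

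\smallskip
\noindent\textbf{Step III:} Small $\eta$.
We work near the point $\eta=0$, $d=a$, $w=-ae_3$, $k=0$, $\sigma^4=a^2\tanh T$. There $\partial_{w_3}D_0=2a\ne0$, so we can solve $D_\eta=d^2$ analytically for $w_3$. We then minimize $j_\eta$ locally over $(\sigma,k)$. By Step II and the implicit function theorem, the minimizer is unique and analytic in $(\eta,d,w_\perp)$. The minimum value is rotation invariant in $w_\perp$, so it has the form
\[
f(w_\perp)=f(0)+\alpha(\eta,d)|w_\perp|^2+\beta(\eta,d)|w_\perp|^4+O(|w_\perp|^6).
\]
At $\eta=0$ we have $(\alpha,\beta)=\sqrt{\tanh T}\,(\alpha_0,\beta_0)$. By \eqref{AB}, for small $\eta$ there is $d_\eta$ near $a$ with $\alpha(\eta,d_\eta)=0$ and $\beta(\eta,d_\eta)>0$. For $d=d_\eta$, the origin is a strict local minimizer of $f$. For $d$ slightly smaller than $d_\eta$, the function $f$ has a small circle of local minimizers, which are strict in the radial direction.

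For $\eta>0$, let $u[w_\perp]$ be the control given by the minimizing parameters and $e=0$. The corresponding function $y$ is $C^1$-close to $a(1-s)e_3$, so $|y(s)+ae_3|$ has a negative derivative on $[0,1]$. Thus $T^*(u[w_\perp])=\tau$, and (H1) and (H2) hold. For a nearby uniform control $u$, use $\tau=T^*(u)$ in Step I. Its parameters $(\sigma,w,k)$ depend continuously on $u$. Hence $\J(u)\ge\eta^4f(w_\perp(u))$, with equality only if $u=u[w_\perp(u)]$. Each local minimizer of $f$ found above therefore gives a local minimizer $\tu$ of $\J$ among uniform controls.

\smallskip
\noindent\textbf{Step IV:} Nonuniform perturbations.
For $u\in\U$ near such a control $\tu$, let $\bar u$ be its spatial mean and put $h=u-\bar u$. Then $((\bar u,h))=0$. At a uniform control, the coefficients of \eqref{LS} do not depend on $x$, so $z_h$ has mean zero. Hence $g_u(t,\bar u)h=0$ for all $t$. Expanding $g(T^*(u),\cdot)$ about $\bar u$, we find that, as $u\to\tu$,
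\[
0=\big(g_t+o(1)\big)\big(T^*(u)-T^*(\bar u)\big)+\tfrac12g_{uu}[h,h]+o(1)\|h\|_\U^2.
\]
Therefore
\begin{equation}\label{NU}
\J(u)-\J(\bar u)=\tfrac12\|h\|_\U^2+\tfrac12\lambda\,g_{uu}[h,h]+o(1)\|h\|_\U^2.
\end{equation}

We estimate $\lambda g_{uu}$ with constants independent of $\eta$. From $g_t=|\Omega|\tau^{-1}(y(1)+ae_3)\cdot y'(1)$ we get $\lambda\le C\eta^{-4}$. On $[0,\tT]$ we have $|\tm|\le C$, and $\mathfrak a(t;z,z)\ge\|z\|_V^2$ because $\nabla\tm=0$. The adjoint state is uniform, and its energy estimate gives $|p|\le d$.

Let $\|\cdot\|_2$ denote the norm of $L^2(0,\tT;H)$. The energy estimate for $z=z_h$ gives $\|\nabla z\|_2^2\le C\|h\|_2\|z\|_2$. By Poincar\'e's inequality, $\|z\|_2\le C\ell^2\|h\|_2$ and $\|h\|_2\le C\ell\|h\|_\U$. Since $\int_\Omega z\times\Delta z\,dx=0$, formula \eqref{G3} gives
\[
\lambda\,g_{uu}[h,h]\ge-C\eta^{-4}\ell^4\|h\|_\U^2\ge-C\eta^{32/n-4}\|h\|_\U^2.
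\]
As $n\le3$, the exponent is positive. For small $\eta$, \eqref{NU} thus yields
\[
\J(u)\ge\J(\bar u)+\tfrac14\|u-\bar u\|_\U^2\qquad\text{for }u\text{ near }\tu.
\]
So $\tu$ is a local minimizer in $\U$, and all nearby controls of equal cost are uniform.

\smallskip
\noindent\textbf{Step V:} Conclusion.
For $d=d_\eta$, the control $\tu=u[0]$ is a strict local minimizer. By rotation invariance it is parallel to $e_3$. The embedding $\U\hookrightarrow C([0,T];H)$ then gives $\|u[w_\perp]-\tu\|_\U\ge c|w_\perp|$. On the other hand, $u[w_\perp]\to\tu$ as $w_\perp\to0$, and $\J(u[w_\perp])-\J(\tu)\le C|w_\perp|^4$. This proves (i).

For $d$ slightly smaller than $d_\eta$, the local minimizers found above are the rotations about $e_3$ of one control which is not parallel to $e_3$. They form a circle in an affine plane of $\U$, and all other controls near this circle have strictly larger cost. This proves (ii).

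Choose affine coordinates in this plane so that the circle is $x_1^2+x_2^2=1$. For small $b>0$, the set
\[
\Uad=\Big\{(x_1,x_2):|x_1|\le b,\ -\sqrt{1-x_1^2}+e^{-1/x_1^2}\le x_2\le0\Big\}
\]
is compact and convex, with the exponential taken as $0$ at $x_1=0$. It meets the circle only at $\tu=(0,-1)$, which is therefore a strict local minimizer in $\Uad$. Since $\J$ is Lipschitz near $\tu$ and constant on the circle, the points $u$ of the lower boundary near $\tu$ satisfy $\J(u)-\J(\tu)\le Ce^{-1/x_1^2}$. They also satisfy $\|u-\tu\|_\U\ge c|x_1|$. This proves (iii).
\end{proof}

\section{Conclusion and Future Works}
For unconstrained or energy-bounded fields, a local minimizer which reaches the target before the final time enters it transversally, has a state which is twice differentiable for positive times, and satisfies a growth condition of finite order. For general convex constraints, transversality holds for almost every radius. Theorem \ref{T-SO} then characterizes quadratic growth under (H1) and a one-sided bound on the trajectory.

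Three restrictions remain. The exponent $q$ is not explicit, and we know only that it can be at least four. The case $\tT=T$ is excluded from the growth results, since the change of time degenerates there. Finally, Theorem \ref{T-FG} does not cover pointwise bounds on the field. Proposition \ref{P-EX}(iii) shows that an extension to such bounds would have to use more than their convexity.

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{L-LT}]
Let $T\ge2$, and choose $y\in C_c^\infty(\Omega;\R^3)$ with $\|y-m_\Omega\|\le\delta$. Take a smooth function $\chi_0$ with $\chi_0(0)=1$ and $\chi_0=0$ on $[1,\infty)$, and take $\chi_1\in C_c^\infty(0,2)$ with $\chi_1(1)=1$. Using the Neumann heat semigroup, put
\[
m=\chi_0\,e^{t\Delta}m_0+\chi_1y,\qquad
u=(I+m\times)^{-1}\big(m_t+(1+|m|^2)m\big)-\Delta m.
\]
The matrix $I+m\times$ is invertible because $m\times$ is skew-symmetric. We have $m\in\M$ and $m,m_t,\Delta m\in\U$.

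Multiplication by a smooth function $b(m)$ preserves $\U$. Indeed, $b(m)\in L^\infty(0,T;H^2)$ is a multiplier of $Y$ and of $L^2(0,T;V^*)$. Also $\partial_tb(m)\in L^2(0,T;L^6)$, so for $w\in\U$ we have $w\,\partial_tb(m)\in L^2(0,T;L^{3/2})\subset L^2(0,T;V^*)$.

Thus $u\in\U$, its regular solution is $m$, and $T^*(u)\le1$. Since $u=0$ for $t\ge2$, its cost does not depend on $T$. This cost is smaller than $T^2/2$ for large $T$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ag} A. Agrachev, Compactness for sub-Riemannian length-minimizers and subanalyticity, \emph{Rend. Sem. Mat. Univ. Politec. Torino} 56 (1998).
\bibitem{AN} C. T. Anh and T. M. Nguyet, Time optimal control of the unsteady 3D Navier-Stokes-Voigt equations, \emph{Appl. Math. Optim.} 79 (2019).
\bibitem{BM} E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, \emph{Publ. Math. IH\'ES} 67 (1988), 5--42.
\bibitem{BPV} L. Bonifacius, K. Pieper and B. Vexler, A priori error estimates for space-time finite element discretization of parabolic time-optimal control problems, arXiv:1802.00611.
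\bibitem{CW} C. Christof and G. Wachsmuth, No-gap second-order conditions via a directional curvature functional, arXiv:1707.07579.
\bibitem{Cl} F. H. Clarke, A new approach to Lagrange multipliers, \emph{Math. Oper. Res.} 1 (1976), 165--174.
\bibitem{FC} E. Fern\'andez-Cara, Motivation, analysis and control of the variable density Navier-Stokes equations, \emph{Discrete Contin. Dyn. Syst. Ser. S} 5 (2012).
\bibitem{GM} S. Gokhale and U. Manna, Optimal control of the stochastic Landau-Lifshitz-Bloch equation, arXiv:2305.10861.
\bibitem{KKR} H. Khanh, B. T. Kien and A. R\"osch, Second-order optimality conditions for time-optimal control problems governed by semilinear parabolic equations, \emph{ESAIM Control Optim. Calc. Var.} 31 (2025), Paper 100.
\bibitem{Le} K. N. Le, Weak solutions of the Landau-Lifshitz-Bloch equation, \emph{J. Differential Equations} 261 (2016), 6699--6717.
\bibitem{LST} K. N. Le, A. L. Soenjaya and T. Tran, The Landau-Lifshitz-Bloch equation on polytopal domains: Unique existence and finite element approximation, arXiv:2406.05808.
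\bibitem{Lo} S. \L ojasiewicz, Sur le probl\`eme de la division, \emph{Studia Math.} 18 (1959), 87--136.
\bibitem{PS0} S. Patnaik and K. Sakthivel, Magnetization control problem for the 2D and 3D evolutionary Landau-Lifshitz-Bloch equation, arXiv:2503.09266.
\bibitem{PS} S. Patnaik and K. Sakthivel, Time optimal control problem for the Landau-Lifshitz-Bloch equation, arXiv:2512.17839.
\bibitem{Sc} A. Scagliotti, A gradient flow equation for optimal control problems with end-point cost, arXiv:2107.00556.
\bibitem{JS} J. Simon, Compact sets in the space $L^p(0,T;B)$, \emph{Ann. Mat. Pura Appl.} 146 (1987), 65--96.
\bibitem{LS} L. Simon, Asymptotics for a class of non-linear evolution equations, with applications to geometric problems, \emph{Ann. of Math.} 118 (1983), 525--571.
\end{thebibliography}

\end{document}
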